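# Separating the Rank-1 Chvátal-Gomory Inequalities for the Fixed-Charge 0-1 Knapsack Problem in $O(n+\min\{\sqrt n,\,b^{1/3}\}\,b^2)$ Time

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the exact separation of the rank-1 Chvátal-Gomory (C-G) inequalities for the fixed-charge 0-1 knapsack problem with $n$ items, integer capacity $b$ and integer weights between $1$ and $b$. Park and Lee solved this problem in $O(n^3b^3)$ time. Given a point of the LP relaxation, we find a most violated inequality deterministically with $O(n+\min\{\sqrt n,b^{1/3}\}b^2)$ arithmetic operations, which is always $O(n+b^{7/3})$. The same bound holds for the ordinary 0-1 knapsack problem. We also prove that a running time of $b^{2-\varepsilon}$ times a polynomial in the input length would decide CNF formulas with $\nu$ variables and $2^{o(\sqrt\nu)}$ clauses, of arbitrary width, in time $2^{(1-\varepsilon/2+o(1))\nu}$.

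Keyword : Chvátal-Gomory Inequality, Knapsack Problem, Separation Problem, Dynamic Programming

## 1. Introduction

Cutting planes derived from a single constraint are among the basic tools of integer programming. The Chvátal-Gomory (C-G) procedure supplies such cuts for any constraint on integer variables, and their usefulness depends on how quickly a violated one can be found.

For general integer programs, Eisenbrand [7] proved that this separation problem is NP-hard. Fischetti and Lodi [8] attacked it by mixed integer programming and found that rank-1 inequalities often close much of the integrality gap.

More is known for knapsack constraints. Lee and Park [12] gave a pseudo-polynomial separation algorithm when the capacity is set by general integer variables. Park and Lee [15] treated a binary capacity variable. They split the problem into $O(nb)$ subproblems and obtained an $O(n^3b^3)$ algorithm, which also covers the ordinary 0-1 knapsack problem. Lee [11] based a heuristic on that decomposition. More recently, Maggiorano et al. [13] gave an exact method for binary knapsack sets that enumerates candidate multipliers of the knapsack constraint and solves a 0-1 knapsack problem for each. With $O(nb)$ candidates and the usual $O(nb)$ dynamic program, a scheme of this kind takes $O(n^2b^2)$ time.

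This paper improves the theorem of Park and Lee [15]. Let
$$P=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^{n+1}\ \Big|\ \sum_{j\in N}a_jx_j\le by\Big\},$$
where $N=\{1,\dots,n\}$ and the data are integers with $1\le a_j\le b$. We show that a most violated rank-1 C-G inequality at a point of the LP relaxation can be found in
$$O\big(n+\min\{\sqrt n,\ b^{1/3}\}\,b^2\big)$$
time. Time is the number of arithmetic operations and comparisons. The result also holds for
$$KP=\operatorname{conv}\Big\{x\in\{0,1\}^n\ \Big|\ \sum_{j\in N}a_jx_j\le b\Big\}.$$

There can be $\Theta(nb)$ candidate multipliers $p/a_j$, so this bound leaves no room for even one table of length $b$ per candidate. We therefore let the multipliers share a dynamic program with $O(b^2)$ states. An exchange argument and an estimate for sums of greatest common divisors show that, on average, few weights have to be tried at each state.

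Section 2 derives the structure of an optimal inequality, and section 3 gives the algorithm. Section 4 relates the exponent $2$ of $b$ to the satisfiability problem with clauses of unbounded width. Section 5 contains concluding remarks.

## 2. Analysis of the Separation Problem

For nonnegative multipliers $u,u_1,\dots,u_n,u_y$, the rank-1 C-G inequality for $P$ is
$$\sum_{j\in N}\lfloor ua_j+u_j\rfloor x_j+\lfloor -ub+u_y\rfloor y\le\Big\lfloor\sum_{j\in N}u_j+u_y\Big\rfloor.\tag{1}$$
Let $(\bar x,\bar y)\in[0,1]^{n+1}$ satisfy $\sum_{j\in N} a_j\bar x_j\le b\bar y$. The problem SEP asks for multipliers that maximize the violation of (1) at $(\bar x,\bar y)$. We denote its optimal value by $V^*$. Zero multipliers show that $V^*\ge0$.

We first remove $y$ and the integral components. Add an item $0$ with $a_0=b$ and $\bar x_0=1-\bar y$, and put
$$J=\{j\in N\cup\{0\}\mid 0<\bar x_j<1\},\qquad c=b-\sum_{j\in N\cup\{0\}:\ \bar x_j=1}a_j .$$
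Then $\sum_{j\in J}a_j\bar x_j\le c\le b$. Write $z^+=\max\{z,0\}$. For $u\ge0$ and $\pi\in\mathbb Z^J$, define
$$h(u,\pi)=uc+\sum_{j\in J}(\pi_j-ua_j)^+,\qquad V(u,\pi)=\sum_{j\in J}\pi_j\bar x_j-\lfloor h(u,\pi)\rfloor .$$

The next two lemmas put the kind of discretization used in [13, 15] into the form that we need.

**Lemma 1 :** *SEP is equivalent to maximizing $V$. From any $(u,\pi)$, an inequality (1) with violation at least $V(u,\pi)$ can be obtained in $O(n)$ time.*

**Proof :** Fix $u$ and integers $\pi_0,\dots,\pi_n$. The least multipliers that give $x_j$ a coefficient of at least $\pi_j$, and $y$ a coefficient of at least $-\pi_0$, are
$$u_j=(\pi_j-ua_j)^+,\qquad u_y=(ub-\pi_0)^+=ub-\pi_0+(\pi_0-ua_0)^+ .$$
Since $(\bar x,\bar y)\geq0$, SEP amounts to maximizing
$$\sum_{j=0}^n\pi_j\bar x_j-\Big\lfloor ub+\sum_{j=0}^n(\pi_j-ua_j)^+\Big\rfloor.\tag{2}$$
If $\bar x_j=0$, then $\pi_j=\lfloor ua_j\rfloor$ is optimal and item $j$ disappears. If $\bar x_j=1$, move $\pi_j$ inside the floor. There the item contributes $\max\{-ua_j,-\pi_j\}$, whose minimum $-ua_j$ is attained at $\pi_j=\lceil ua_j\rceil$. What remains is $V$. **QED.**

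If $J=\emptyset$, then $V^*=0$. So assume that $J\neq\emptyset$, which gives $c\ge1$. Let $F$ be the set of fractions in $[0,1]$ with denominator at most $b$.

**Lemma 2 :** *The maximum of $V$ is attained with $u\in F$. For fixed $u$, some best $\pi$ has $\pi_j\in\{\lfloor ua_j\rfloor,\lfloor ua_j\rfloor+1\}$ for all $j$. Moreover, $V(0,\pi)\le0$ and $V(1,\pi)\le0$ for all $\pi$.*

**Proof :** Clearly $V(0,\pi)\le0$. For $u\ge1$,
$$V(u-1,\pi-a)=V(u,\pi)+c-\sum_{j\in J}a_j\bar x_j\ge V(u,\pi).$$
Hence $V(1,\pi)\le 0$, and we may assume that $u\le1$. The function $h(\cdot,\pi)$ is affine between consecutive members of $F$, so we may assume that $u\in F$.

Raising a smaller $\pi_j$ to $\lfloor ua_j\rfloor$ does not change $h$. Lowering $\pi_j\ge\lfloor ua_j\rfloor+2$ by one changes $V$ by $1-\bar x_j\ge0$. Only finitely many pairs $(u,\pi)$ remain, so the maximum exists. **QED.**

We now introduce the objects of the dynamic program. Let $D=\{a_j\mid j\in J\}$ be the set of distinct weights, and let
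$$d=|D|\le\min\{n+1,b\},\qquad \kappa=\min\{\sqrt d,\ b^{1/3}\}.$$
Note that $d^{1/3}\le\kappa$.

For $a\in D$, order the items of $J$ with weight $a$ by nonincreasing $\bar x_j$. Let $X_a(t)$ be the sum of the first $t$ values, padded with zeros if there are fewer than $t$. The sequence $X_a$ is concave. Fix a linear order $\prec$ on $D$ such that $a'\prec a$ implies $X_{a'}(1)\ge X_a(1)$.

A *state* is a pair of integers $(r,m)$ with $1\le m\le r\le b$. Its *ratio* is $m/r$. A *breakpoint* is a state $v=(a,p)$ with $a\in D$. Define
$$f_v(t)=X_a(t)-tp,\qquad g(\theta)=\sum_{j\in J}(\lceil\theta a_j\rceil-1)\bar x_j .$$

A *configuration* consists of a state $(r,m)$ and an integer $t_v\ge0$ for each breakpoint $v=(a,p)$, such that
$$r=c-\sum_v t_va,\qquad\text{and}\qquad p/a\ge m/r\ \text{ whenever }t_v>0 .$$
If $t_v>0$, we say that $v$ and its weight $a$ are *used*. The *ratio* of the configuration is $m/r$, and its *value* is
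$$\sum_vf_v(t_v)+g(m/r)-m+1 .$$

**Lemma 3 :** *From a configuration, given by its state and its nonzero $t_v$, one obtains a pair $(u,\pi)$ such that $V(u,\pi)$ is at least the value of the configuration.*

**Proof :** Let $\theta=m/r$, and let $u$ be the predecessor of $\theta$ in $F$. No multiple of $1/a_j$ lies in $(u,\theta)$, so
$$\lfloor ua_j\rfloor=\lceil\theta a_j\rceil-1,\qquad j\in J.\tag{3}$$
Say that $v=(a,p)$ selects the first $t_v$ items of weight $a$. If item $j$ is selected by $e_j$ breakpoints, put $\pi_j=\lfloor ua_j\rfloor+e_j$. Then
$$\sum_{j\in J}\pi_j\bar x_j=g(\theta)+\sum_vX_a(t_v).$$

The breakpoints that select $j$ have distinct second coordinates $p>ua_j$. If there are any, the largest $p$ is at least $\pi_j$. Thus $(\pi_j-ua_j)^+$ is at most the sum of $p-ua_j$ over these breakpoints. It follows that
$$h(u,\pi)\le uc+\sum_vt_v(p-ua)=ur+\sum_vt_vp<m+\sum_vt_vp .$$
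Therefore $\lfloor h(u,\pi)\rfloor\le m-1+\sum_vt_vp$, as required. **QED.**

**Theorem 1 :** *Suppose that $V^*>0$. Then there is a configuration of value $V^*$ with the following properties, where $\theta$ is its ratio and $w_a=\lceil\theta a\rceil-\theta a$.*

*(i) Every used breakpoint $(a,p)$ has $p=\lceil\theta a\rceil$.*

*(ii) If $a$ is used, $a'\prec a$ and $w_{a'}<w_a$, then $a'$ is used.*

**Proof :** Let $u$ be the largest member of $F$ at which $V^*$ is attained, and choose $\pi$ as in lemma 2. Then $u<1$. Let $\theta$ be the successor of $u$ in $F$, so that (3) holds. Put
$$T=\{j\in J\mid\pi_j=\lceil\theta a_j\rceil\},\qquad r=c-\sum_{j\in T}a_j,\qquad m=\lfloor h(u,\pi)\rfloor+1-\sum_{j\in T}\pi_j .$$

For $z\in[u,\theta]$ we have $h(z,\pi)=\sum_{j\in T}\pi_j+zr$. The definition of $m$ gives $ur<m$. Also $m\le\theta r$, since otherwise $V(\theta,\pi)\ge V^*$, contrary to the choice of $u$. Hence $1\le r\le b$ and $m/r\in(u,\theta]$. This forces $m/r=\theta$.

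For $v=(a,\lceil\theta a\rceil)$, let $t_v$ be the number of items of weight $a$ in $T$. Set all other $t_v$ to zero. This is a configuration satisfying (i). Its value is at least
$$\sum_{j\in T}(\bar x_j-\pi_j)+g(\theta)-m+1=V(u,\pi)=V^*,$$
and lemma 3 gives equality.

Suppose that (ii) fails for $a$ and $a'$. Take $j\in T$ of weight $a$, and let $j'$ be the first item of weight $a'$. Then $j'\notin T$ and $\bar x_{j'}\ge\bar x_j$. Obtain $\pi'$ by lowering $\pi_j$ and raising $\pi_{j'}$, each by one. We have
$$h(\theta,\pi')=h(\theta,\pi)-w_a+w_{a'}<h(\theta,\pi)=\lfloor h(u,\pi)\rfloor+1 .$$
Thus $V(\theta,\pi')\ge V^*$, again contrary to the choice of $u$. **QED.**

Theorem 1 limits how far a used breakpoint can lie from $\theta$, because the weights that (ii) forces into use must fit into the capacity. We next express this limit without reference to $\theta$.

For each power of two $A$ with $1\le A\le b$, call $D_A=D\cap[A,2A)$ a *class*. A *scale* is a number $\ell=2^{-s}$, with $s$ a positive integer, such that $\ell>1/(8b^2)$. Its *cells* are the intervals $[i\ell,(i+1)\ell)$ for integers $i\ge1$.

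A breakpoint $v=(a,p)$ with $a\in D_A$ is *exposed at scale $\ell$* if $\ell\le1/(4a)$ and some cell $I\subseteq[p/a-8\ell,\ p/a]$ of this scale satisfies
$$\big|\{\text{breakpoints }(a',p')\mid a'\in D_A,\ a'\prec a,\ p'/a'\in I\}\big|<b/A.\tag{4}$$
The *reach* $\rho_v$ is $8\ell$ for the largest such scale, and is $0$ if there is none.

**Theorem 2 :** *In the configuration of theorem 1, every used breakpoint $v=(a,p)$ satisfies $p/a-\rho_v\le\theta\le p/a$.*

**Proof :** Let $\delta=p/a-\theta\ge0$. We may assume that $\delta>0$. Then $\delta\ge1/b^2$, and $\delta<1/a$ by (i). Choose the scale with $4\ell\le\delta<8\ell$. It satisfies $\ell<1/(4a)$. The interval $[\theta,\theta+2\ell)$ contains a cell $I$, and $I\subseteq[p/a-8\ell,p/a]$.

Every breakpoint $(a',p')$ counted in (4) has $a'<2a$, and hence
$$w_{a'}\le p'-\theta a'<2a\cdot2\ell\le a\delta=w_a .$$
By (ii), its weight $a'$ is used. These weights are distinct because $\ell a'<1$. Each is at least $A$, and the used weights sum to less than $b$. Therefore (4) holds, and $\rho_v\ge8\ell>\delta$. **QED.**

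To show that most reaches are small, we use the following theorem of Dyer and Harman [6]; see also [3, equation (4)]. There are absolute constants $C_1,C_2$ such that every set $S$ of $s\ge3$ positive integers satisfies
$$\sum_{a,a'\in S}\frac{\gcd(a,a')}{\sqrt{aa'}}\le C_1\,s\exp\Big(\frac{C_2\log s}{\log\log s}\Big).$$
Consequently there is $\Gamma=O(d^{1/10})$ such that
$$\sum_{a,a'\in S}\gcd(a,a')\le2A\,\Gamma\,|S|\qquad\text{for every class } D_A \text{ and every }S\subseteq D_A.\tag{5}$$
The connection between such sums and variances goes back to Koksma (see [3]). We prove the version that we need.

**Lemma 4 :** *Let $S$ be a finite set of positive integers, let $\lambda>0$, and let $z$ be uniform on $[0,1]$. The number $C_{S,\lambda}(z)$ of pairs $(a,p)\in S\times\mathbb Z$ with $p/a\in[z,z+\lambda)$ has mean $\lambda\sum_{a\in S}a$ and variance at most $\lambda\sum_{a,a'\in S}\gcd(a,a')$.*

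**Proof :** The mean is immediate. Fix $a,a'$ and let $L=\operatorname{lcm}(a,a')$. For $0\le p<a$ and $p'\in\mathbb Z$, the difference $p/a-p'/a'$ takes each value in $\frac1L\mathbb Z$ exactly $\gcd(a,a')$ times. By periodicity,
$$\mathbb E\big[C_{\{a\},\lambda}C_{\{a'\},\lambda}\big]=\gcd(a,a')\sum_{i\in\mathbb Z}\Big(\lambda-\frac{|i|}L\Big)^+\le\gcd(a,a')\,(\lambda+L\lambda^2).$$
The product of the two means is $aa'\lambda^2=\gcd(a,a')L\lambda^2$. So the covariance is at most $\lambda\gcd(a,a')$, and we sum over $a,a'$. **QED.**

**Lemma 5 :** *Fix a class $D_A$ and a scale $\ell$, and let $k=b/A$. The number of breakpoints with weight in $D_A$ that are exposed at scale $\ell$ is $O((k+d^{1/9})/\ell)$.*

**Proof :** List $D_A$ in the order $\prec$. The first weight contributes at most $1/(4\ell)$ exposed breakpoints, since exposure requires $a\le 1/(4\ell)$.

For $t=1,2,4,\dots$ with $t<|D_A|$, let $S$ consist of the first $t$ weights. Let $S'$ consist of the next $t$ weights, or of all remaining weights if there are fewer. Let $e_t$ be the number of exposed breakpoints with weight in $S'$. Put
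$$Y=C_{S,\ell/2},\qquad Z=C_{S',9\ell},\qquad\mu=tA\ell .$$

Suppose that $(a,p)$ with $a\in S'$ is exposed through the cell $I$. For every $z$ in the left half of $I$, we have $Y(z)<k$ and $p/a\in[z,z+9\ell)$. Therefore
$$e_t\,\ell/2\le\mathbb E\big[Z\,\mathbf 1_{Y<k}\big].\tag{6}$$
Lemma 4 and (5) give
$$\mathbb EY\ge\mu/2,\qquad\operatorname{Var}Y\le\Gamma\mu,\qquad\mathbb EZ\le18\mu,\qquad\operatorname{Var}Z\le18\Gamma\mu .$$

If $\mu\le4k$, we bound the right side of (6) by $18\mu$. These bounds grow geometrically with $t$, so their sum is $O(k)$.

If $\mu>4k$, Chebyshev's inequality gives $\eta:=\Pr(Y<k)\le16\Gamma/\mu$. By the Cauchy-Schwarz inequality,
$$\mathbb E\big[Z\,\mathbf 1_{Y<k}\big]\le\eta\,\mathbb EZ+\sqrt{\eta\operatorname{Var}Z}=O(\Gamma).$$

There are $O(\log 2d)$ values of $t$. Hence $\ell\sum_te_t=O(k+\Gamma\log 2d)=O(k+d^{1/9})$. **QED.**

**Theorem 3 :** *The sum over all breakpoints satisfies $\sum_v\ln(1+b\rho_v)=O(\kappa b)$.*

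**Proof :** Fix a class, and let $k=b/A$, $d_A=|D_A|$ and $K=k+\kappa^{1/3}$. The class has at most $2Ad_A=2bd_A/k$ breakpoints.

Let $s>0$. Sum lemma 5 over the scales $\ell>s/(8b)$, and recall that $d^{1/9}\le\kappa^{1/3}$. This shows that $O(bK/s)$ breakpoints of the class have $b\rho_v>s$. For any fixed $\gamma\in(0,1)$, the contribution of the class is therefore at most a constant times
$$b\int_0^\infty\min\Big\{\frac{d_A}k,\frac Ks\Big\}\frac{ds}{1+s}\le b\Big(\frac{d_A}k\Big)^{1-\gamma}K^\gamma\int_0^\infty\frac{s^{-\gamma}\,ds}{1+s}.\tag{7}$$
The last integral is finite. We now use $d_A\le\min\{d,b/k\}$.

First, suppose that $k\ge\kappa$. Then $K\le2k$, and $d_A\le\kappa^2$ for either value of $\kappa$. With $\gamma=1/3$, (7) is $O(b\kappa^{4/3}k^{-1/3})$.

Second, suppose that $1\le k<\kappa$. Then $d_A\le\kappa^3/k$ for either value of $\kappa$. With $\gamma=3/4$, (7) is $O(b\kappa^{3/4}k^{1/4}+b\kappa k^{-1/2})$.

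The values of $k$ form a geometric progression with ratio $2$. So the sum over the classes is $O(\kappa b)$ in both cases. **QED.**

Theorem 3 holds for every input. The random variable $z$ served only to count breakpoints.

## 3. A Faster Algorithm for SEP

We use one standard subroutine. Given an arbitrary sequence $\alpha(0),\dots,\alpha(L)$ and a concave sequence $f(0),\dots,f(L)$, all the values
$$\max_{0\le t\le i}\{\alpha(i-t)+f(t)\},\qquad0\le i\le L,\tag{8}$$
can be computed, with maximizers, in $O(L+1)$ time [4, Lemma 3.2]. This rests on the matrix searching algorithm of Aggarwal et al. [2]. Entries $-\infty$ of $\alpha$ can be represented by a sufficiently negative number. The idea of treating items of equal weight together in this way is taken from Kellerer and Pferschy [9] and Axiotis and Tzamos [4].

For $1\le i\le b$, define
$$S_i=\Big\{\text{states with ratio in }\Big(\frac{i-1}b,\frac{i+1}b\Big]\Big\},$$
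$$R_i=\Big\{\text{breakpoints }v=(a,p)\ \Big|\ \frac{i+1}b<\frac pa\le\frac ib+\rho_v\Big\}.$$
For a breakpoint $v=(a,p)\in S_i$, let $S_{i,v}$ consist of the states of $S_i$ with ratio in $[p/a-\rho_v,\ p/a]$. The algorithm is as follows.

**Step 1.** List the states in order of their ratios. Compute $g$ at these ratios, the values $X_a(t)$ for $t\le b/a$, the order $\prec$, and all reaches.

**Step 2.** For $1\le i,r\le b$, compute
$$G_i(r)=\max\Big\{\sum_{v\in R_i}f_v(t_v)\ \Big|\ \sum_{v\in R_i}t_va=c-r,\ t_v\in\mathbb Z_+\Big\},$$
where $\max\emptyset=-\infty$.

**Step 3.** For each $i$, initialize $W(r,m)=G_i(r)$ on $S_i$. Process the breakpoints $v=(a,p)\in S_i$ in order of nonincreasing ratio. To process $v$, set simultaneously for all $(r,m)\in S_{i,v}$
$$W(r,m)\leftarrow\max\{W(r+ta,m+tp)+f_v(t)\mid t\in\mathbb Z_+,\ (r+ta,m+tp)\in S_{i,v}\}.\tag{9}$$
Then record $W(r,m)+g(m/r)-m+1$ for every $(r,m)\in S_i$.

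**Step 4.** If no recorded number is positive, report that no inequality (1) is violated. Otherwise, trace back the configuration that gave the largest number, and apply lemmas 3 and 1.

**Theorem 4 :** *The algorithm solves SEP.*

**Proof :** We first show that every finite $W(r,m)$ equals $\sum_vf_v(t_v)$ for some configuration with state $(r,m)$ that uses only members of $R_i$ and breakpoints already processed.

This holds initially, because members of $R_i$ have larger ratios than all states of $S_i$. In (9) we have $m/r\le p/a$, and hence $m/r\le(m+tp)/(r+ta)$. So both $v$ and all breakpoints used at the old state have ratio at least $m/r$. The property is thus preserved. By lemma 3, no recorded number exceeds $V^*$.

Now suppose that $V^*>0$. Take the configuration of theorem 1, with state $(r,m)$ and ratio $\theta$, and choose $i$ with $(i-1)/b<\theta\le i/b$. By theorem 2, its used breakpoints of ratio greater than $(i+1)/b$ belong to $R_i$. The others belong to $S_i$. Call them $v_1,\dots,v_s$ in the order of processing, and put
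$$\sigma_j=(r,m)+\sum_{l>j}t_{v_l}v_l,\qquad0\le j\le s .$$

The first coordinate of each $\sigma_j$ lies between $1$ and $c$. For $j\ge1$, the ratios of $\sigma_{j-1}$ and $\sigma_j$ are weighted means of numbers between $\theta$ and the ratio of $v_j$. By theorem 2, both pairs are therefore states in $S_{i,v_j}$.

Initially $W(\sigma_0)\ge\sum_{v\in R_i}f_v(t_v)$. When $v_j$ is processed, (9) includes the step from $\sigma_{j-1}$ to $\sigma_j$, which adds $f_{v_j}(t_{v_j})$. Entries of $W$ never decrease. Hence the number recorded at $\sigma_s=(r,m)$ is at least $V^*$. **QED.**

**Theorem 5 :** *The algorithm can be implemented in $O(n+\kappa b^2)$ time.*

**Proof :** *Step 1.* The usual recurrence for the Farey sequence lists $F$ in increasing order in $O(b^2)$ time. Adding the multiples of each reduced pair lists all states. The sets $S_i$ and $S_{i,v}$ are segments of this list, and we store the position of every state.

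The value $g(\theta)$ is the sum, over the breakpoints $(a,p)$ with $p/a<\theta$, of the numbers $\sum_{j\in J:\,a_j=a}\bar x_j$. So one pass through the list computes $g$.

For each weight $a$, find its first $\lfloor b/a\rfloor$ items by linear-time selection and sort them. This gives the values $X_a(t)$ and the order $\prec$ in $O(n+b\log^2 2b)$ time.

For each class and each of the $O(\log 2b)$ scales, scan the weights in the order $\prec$ and keep a counter for every cell. A breakpoint is tested for exposure by reading at most eight counters. After the breakpoints of a weight have been tested, they are added to the counters. One array of length $O(b^2)$ suffices if the changed entries are reset after each scan. There are at most $db$ breakpoints, so the reaches cost $O(b^2+db\log 2b)$. This is $O(\kappa b^2)$ because $d\le\kappa b^{2/3}$.

*Step 2.* The table for the empty set of breakpoints is $0$ at $r=c$ and $-\infty$ elsewhere. A breakpoint $(a,p)$ is inserted into a table in $O(b)$ time by applying (8) to each residue class of $r$ modulo $a$.

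We share the insertions by the standard segment tree technique. Take a complete binary tree with $O(b)$ nodes whose first $b$ leaves are the indices $i$. For a fixed $v$, the indices with $v\in R_i$ satisfy
$$bp/a-b\rho_v\le i<bp/a-1 .$$
They are consecutive, and there are at most $b\rho_v$ of them. They can thus be partitioned into the leaf sets of $O(\ln(1+b\rho_v))$ subtrees. Attach $v$ to the roots of these subtrees.

Traverse the tree from its root. At each node, copy the table of the parent and insert the attached breakpoints. The table at leaf $i$ is $G_i$. By theorem 3, the total time is
$$O\Big(b^2+b\sum_v\ln(1+b\rho_v)\Big)=O(\kappa b^2).$$

*Step 3.* Each $S_i$ has at most two states for each $r$. Initialization and recording therefore take $O(b^2)$ time in total.

The set $S_{i,v}$ consists of the integer points of a convex region. It splits into progressions with difference $(a,p)$, and on each of them (9) has the form (8) with $L\le b/a$. Thus (9) takes $O(|S_{i,v}|)$ time.

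Let $\varphi\in F\cap(0,1)$ have reduced denominator $q$ and successor $\varphi'$. Then $\varphi'-\varphi\ge1/(qb)$. So the number of states of ratio $\varphi$ is at most $b/q\le b^2(\varphi'-\varphi)$. Sum this over the ratios below $p/a$ that occur in $S_{i,v}$. If $q_v$ is the reduced denominator of $p/a$, we obtain
$$|S_{i,v}|\le\frac b{q_v}+b^2\min\Big\{\rho_v,\frac2b\Big\}=\frac b{q_v}+O\big(b\ln(1+b\rho_v)\big).$$

Each breakpoint lies in at most two sets $S_i$. The second terms sum to $O(\kappa b^2)$ by theorem 3. For the first terms, note that a weight $a$ has at most $q$ breakpoints with $q_v=q$, and has none unless $q$ divides $a$. Hence
$$\sum_v\frac1{q_v}\le\sum_{q=1}^b\min\Big\{d,\frac bq\Big\}\le\sum_{q=1}^bd^{1/3}\Big(\frac bq\Big)^{2/3}\le3d^{1/3}b\le3\kappa b .$$

*Step 4.* Storing the maximizers allows the configuration to be traced back within the same time bound. Since $\sum_vt_v<b$, the constructions of lemmas 3 and 1 take $O(n+b)$ time. **QED.**

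Since $d\le n+1$, theorems 4 and 5 give the main result.

**Corollary 1 :** *SEP can be solved deterministically in $O(n+\min\{\sqrt n,b^{1/3}\}\,b^2)$ time, and in particular in $O(n+b^{7/3})$ time.*

Theorem 5 is more precise: it replaces $\sqrt n$ by $\sqrt d$, where $d$ counts only the distinct weights of the fractional components.

The rank-1 C-G inequalities for $KP$ are
$$\sum_{j\in N}\lfloor ua_j+u_j\rfloor x_j\le\Big\lfloor ub+\sum_{j\in N}u_j\Big\rfloor,\qquad u,u_1,\dots,u_n\ge0 .$$
Maximizing their violation is problem (2) without item $0$. This is SEP with $\bar y=1$, in agreement with [15, Theorem 4].

**Corollary 2 :** *At any point of the LP relaxation of $KP$, a most violated rank-1 C-G inequality can be found deterministically in $O(n+\min\{\sqrt n,b^{1/3}\}\,b^2)$ time.*

## 4. The Dependence on the Capacity

When $n=b^{o(1)}$, our running time is $b^{2+o(1)}$. This section shows what a smaller exponent would imply. Its notation is independent of sections 2 and 3, except for the knapsack data and the function $V$. We write $\|z\|$ for the distance from $z$ to the nearest integer.

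**Lemma 6 :** *Let $Q$ and $e_i$, $i\in I$, be positive integers, and let $z_i\in(0,1/2]$. Form an instance of $KP$ with capacity $b=Q+\sum_ie_i$. It has one item of weight $2Q$ with $\bar x$-value $1/2$ and, for each $i$, two items of weight $e_i$ with values $z_i$ and $1-z_i$. Some rank-1 C-G inequality is violated if and only if there are $u\in\mathbb R$ and $T\subseteq I$ with*
$$\sum_{i\in T}\|ue_i\|<\|uQ\|,\qquad\sum_{i\notin T}z_i<\frac12.\tag{10}$$

**Proof :** The point satisfies the knapsack constraint with equality. Let $\pi_*$ be the coefficient of the single item, and let $\pi_i,\pi_i'$ be those of pair $i$. Put $t_i=\pi_i-\pi_i'$ and $\eta_i=(\pi_i-ue_i)^++(ue_i-\pi_i')^+$. Cancelling the integers $\pi'_i$ gives
$$V=\frac{\pi_*}2+\sum_iz_it_i-\Big\lfloor\frac{\pi_*}2+\Big|uQ-\frac{\pi_*}2\Big|+\sum_i\eta_i\Big\rfloor .$$

Since $\eta_i\ge t_i^+$, we have $V\le\pi_*/2-\lfloor\pi_*/2\rfloor-\frac12\sum_it_i^+$. So $V>0$ requires that $\pi_*$ be odd and that all $t_i\le0$. In that case $V>0$ is equivalent to
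$$\Big|uQ-\frac{\pi_*}2\Big|+\sum_i\eta_i<\frac12,\qquad\sum_iz_i|t_i|<\frac12.\tag{11}$$
We have $|uQ-\pi_*/2|\ge\frac12-\|uQ\|$, and $\eta_i\ge\|ue_i\|$ when $t_i=0$. Thus (11) implies (10) with $T=\{i\mid t_i=0\}$.

Conversely, let (10) hold, with $u\ge0$ by periodicity. Take $\pi_*=2\lfloor uQ\rfloor+1$. For $i\in T$, let $\pi_i=\pi'_i$ be an integer nearest to $ue_i$. For $i\notin T$, let $\pi_i=\lfloor ue_i\rfloor$ and $\pi_i'=\pi_i+1$. Then (11) holds. **QED.**

Next we use $u$ to switch items on and off. Encoding by congruences in this way is in the spirit of Lagarias's hardness proofs for simultaneous Diophantine approximation [10].

Let $\Pi$ be an odd positive integer and $H$ a positive integer. An *option* $o$ has a rational *size* $\omega_o\in(0,H)$, whose reduced denominator $\delta_o$ divides $\Pi$, and an integer $y_o$ coprime to $\delta_o$. A set $T$ of options is a *solution* if
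$$\sum_{o\in T}\omega_o=H-1/\Pi$$
and some integer $p$ satisfies $p\equiv y_o\pmod{\delta_o}$ for all $o\in T$.

**Lemma 7 :** *Let a list of $n_0$ options have total size $\Omega\ge H-1/\Pi$, and let $\delta=\max_o\delta_o$. One can construct an instance of $KP$ with $n=O(n_0+H\delta)$ and $b=O(nH\delta\Pi)$, and a point of its LP relaxation, such that some rank-1 C-G inequality is violated if and only if a solution exists.*

**Proof :** Let $\mu$ be the power of two with $3H\delta\le\mu<6H\delta$. Put $q=\mu\Pi$ and $Q=q/2$. We apply lemma 6 with three kinds of indices.

* For each option $o$, choose $1\le f_o\le\mu\delta_o$ with $f_o\equiv\omega_o\delta_o\pmod\mu$ and $y_of_o\equiv\omega_o\delta_o\pmod{\delta_o}$. Put $e_o=f_o\Pi/\delta_o$ and $z_o=\frac12\min\{1,\ \omega_o/(\Omega-H+2/\Pi)\}$.
* Add $\mu/2-H$ indices with $e_i=\Pi$ and $z_i=1/2$.
* If there are $n_1$ indices so far, add $n_1+1$ indices with $e_i=q$ and $z_i=1/2$.

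All weights are at most $q\le b$, and $b\le nq$. The second condition in (10) says that $T$ contains all indices of the last two kinds, and that its options have total size greater than $H-2/\Pi$.

Consider such a set $T$, and move $u$ to the nearest multiple of $1/q$, at distance $\xi$. In the first condition of (10), each term of the third kind falls by $q\xi$. Each other term, and the right side, changes by at most $q\xi$. So we may assume that $u=p/q$ for an integer $p$.

Then $p$ must be odd, and $(\mu/2-H)\|p/\mu\|<1/2$. Since $\mu\ge3H$, this forces $p\equiv\pm1\pmod\mu$. By symmetry, take $p\equiv1\pmod\mu$, which leaves $p$ modulo $\Pi$ unrestricted. The first condition now says that the sum of $\|ue_o\|$ over the options in $T$ is less than $H/\mu$.

By the choice of $f_o$, we have $ue_o=\omega_o/\mu+j/\delta_o$ for an integer $j$. As $f_o$ and $\mu$ are coprime to $\delta_o$, the integer $j$ is divisible by $\delta_o$ exactly when $p\equiv y_o\pmod{\delta_o}$. In that case $\|ue_o\|=\omega_o/\mu$. Otherwise $\|ue_o\|\ge1/\delta_o-H/\mu>H/\mu$.

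Hence (10) holds exactly when all options in $T$ agree with $p$ and their total size lies in $(H-2/\Pi,H)$. That total is a multiple of $1/\Pi$, which proves the claim. **QED.**

The last step combines Schuler's width reduction [16] with Behrend's construction [5]. The use of that construction to enforce consistency in a subset sum is due to Abboud et al. [1].

**Theorem 6 :** *Let $0<\varepsilon\le1$. Suppose that one can decide whether $V^*>0$ in time $b^{2-\varepsilon}$ times a polynomial in the input length, even if only for $\bar y=1$. Then the satisfiability of CNF formulas with $\nu$ variables and $M=2^{o(\sqrt\nu)}$ clauses of arbitrary width can be decided in time $2^{(1-\varepsilon/2+o(1))\nu}$.*

**Proof :** Put
$$\lambda=\lceil\log_2(M+1)\rceil,\quad t=\big\lfloor(\sqrt\nu/\lambda)^{1/2}\big\rfloor,\quad w=t\lambda,\quad K=\lceil\sqrt\nu\,\rceil,\quad\sigma=t\Big\lceil\frac{\nu}{2Kt}\Big\rceil .$$
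Then $t\to\infty$, $w=o(\sqrt\nu)$ and $\sigma=(\frac12+o(1))\sqrt\nu$.

*Reducing the width.* We may assume that no clause repeats a variable. While some clause has more than $w$ literals, branch: either truncate it to its first $w$ literals, or set those literals to false. A path has at most $M$ branches of the first kind and at most $\nu/w$ of the second. So there are at most $(\nu+1)(M+1)^{\nu/w}=2^{o(\nu)}$ leaves. The formula is satisfiable exactly when one of the leaves is. It therefore suffices to treat a formula of width at most $w$, whose number of clauses we again call $M\ge1$.

*Encoding assignments.* After adding dummy variables, divide the variables into $K$ blocks of $2\sigma$. Let $s=2^{\sigma/t}$. Represent an assignment of block $l$ by a pair $(y_l,\zeta_l)$ with $y_l\in\{1,\dots,2^\sigma\}$ and $\zeta_l\in\{0,\dots,s-1\}^t$. For such a vector $\zeta$, with Euclidean norm $|\zeta|$, define
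$$\beta(\zeta)=1+(M+1)\Big(\sum_{i=1}^t\zeta(i)(Ms)^{i-1}+|\zeta|^2(Ms)^t\Big).$$
For $0\le k,\Delta\le M$, we have
$$\beta(\zeta^1)+\dots+\beta(\zeta^k)=\Delta\beta(\zeta)\quad\Longrightarrow\quad\zeta^1=\dots=\zeta^k=\zeta.\tag{12}$$
Indeed, no carries occur, so $k=\Delta$, $\sum_i\zeta^i=k\zeta$ and $\sum_i|\zeta^i|^2=k|\zeta|^2$. These give $\sum_i|\zeta^i-\zeta|^2=0$.

The number $X=(M+1)^{t+2}\,t\,s^{t+2}=2^{(1+o(1))\sigma}$ is at least $2^\sigma$ and at least $M\max\beta$. For large $\nu$, the prime number theorem provides $K$ distinct odd primes $q_1,\dots,q_K$ in $(X,2X]$, and a sieve finds them. Put
$$\Pi=q_1\cdots q_K=2^{(1/2+o(1))\nu}.$$
Choose $0<\tau_l<q_l$ with $\tau_l\Pi/q_l\equiv-1\pmod{q_l}$.

*The options.* Let $\Delta_l$ be the number of clauses that meet block $l$. Put $G=M+K$, $B=G+1$, $U=B^{K+2}$ and $L=Gw+K$.

* For each clause, and each satisfying assignment $(y_l,\zeta_l)_{l\in S}$ of the set $S$ of blocks that it meets, create an option of *type* $0$ with size $L(U+1)+\sum_{l\in S}\beta(\zeta_l)/q_l$.
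* For each block $l$ and each $(y_l,\zeta_l)$, create an option of *type* $l$ with size $L(U+B^l)+(\tau_l-\Delta_l\beta(\zeta_l))/q_l$.

In both cases, let $y_o\equiv y_l\pmod{q_l}$ for each $q_l$ dividing $\delta_o$. An option of type $0$ has $\delta_o=\prod_{l\in S}q_l$. Define $H$ by
$$H-\frac1\Pi=L\Big(GU+M+\sum_{l=1}^KB^l\Big)+\sum_{l=1}^K\frac{\tau_l}{q_l}.\tag{13}$$
The choice of the $\tau_l$ makes $H$ an integer.

*Correctness.* A satisfying assignment gives a solution: take its option for every clause and for every block.

Conversely, let $T$ be a solution. Every size lies in $(LU,\ LU+2LB^K)$, and (13) lies in $(GLU,\ GLU+2GLB^K)$. Since $2GB^K\le U$, every size is less than $H$, and $|T|=G$.

Now compare the total size of $T$ with (13). The terms with denominators $q_l$ differ in total by less than $Gw+K=L$. The remaining terms are multiples of $L$. So both parts agree separately. Reading the multiples of $L$ in base $B$ shows that $T$ has $M$ options of type $0$ and one option of each type $l\ge1$. Let $\zeta_l^*$ be the vector of the latter.

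Let $E_l$ be the sum of $\beta(\zeta_l)$ over the options of type $0$ in $T$ that meet block $l$, minus $\Delta_l\beta(\zeta^*_l)$. Then $\sum_lE_l/q_l=0$, so $q_l$ divides $E_l$. Since $|E_l|\le X<q_l$, we get $E_l=0$. By (12), all these options have $\zeta_l=\zeta_l^*$. They also have the same $y_l$, because they agree with one integer $p$.

The $M$ options of type $0$ thus come from one assignment. They are distinct, so they belong to distinct clauses. Hence the assignment satisfies every clause.

*Running time.* There are at most $G\,4^{\sigma w}$ options. Moreover, $\delta\le(2X)^w$ and $H=2^{O(K\log B)}$. All three numbers are $2^{o(\nu)}$. If $\Omega<H-1/\Pi$, there is no solution. Otherwise lemma 7 produces, in time $2^{o(\nu)}$, an instance of input length $2^{o(\nu)}$ with $b=2^{(1/2+o(1))\nu}$. The assumed algorithm decides it in time $2^{(1-\varepsilon/2+o(1))\nu}$. **QED.**

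The unbounded width matters here, since subexponential algorithms for fixed width were announced in 2026. The hypothesis that general CNF formulas admit no $2^{(1-\gamma)\nu}M^{O(1)}$ algorithm, for any $\gamma>0$, is reported to remain open [14]. Theorem 6 gives a lower bound under the formally stronger assumption that this holds already for $M=2^{o(\sqrt\nu)}$. We know of no algorithm that contradicts that assumption.

## 5. Concluding Remarks

We have reduced the time for the exact separation of rank-1 C-G inequalities from $O(n^3b^3)$ to $O(n+\min\{\sqrt n,b^{1/3}\}b^2)$, for both the fixed-charge and the ordinary 0-1 knapsack problem. This bound is unconditional. Under the assumption stated at the end of section 4, the exponent $2$ of $b$ cannot be lowered, whatever polynomial in the input length is allowed.

It remains open whether $O(n+b^{2+o(1)})$ time suffices for all $n$. The proof of theorem 3 shows that the largest term in our bound comes from the weights near $b/\kappa$. We have not tested the algorithm computationally. It would also be worth examining whether theorem 2 is useful as a pruning rule in existing separation routines.
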